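# The Price of Non-Injectivity: Spurious Generative Models with Polylogarithmically Many Branches

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models with a piecewise-affine (PWA) decoder and a Gaussian mixture (GMM) prior can be identifiable even when the decoder is not injective (Wu, 2026). We show that admitting such decoders weakens identifiability exponentially. In dimension $d\ge2$, fix any true model and *any* other GMM prior. A continuous decoder with $O(\log^{5d+3}(1/\varepsilon))$ branches carries that prior to within $\varepsilon$ of the true observable law in total variation. The decoder satisfies atom distinctness, the one condition that the exact theory places on an estimator, and it can be chosen close to any prescribed spurious solution.

We also prove a converse. A decoder of size $N$ with at most $m$ latent codes per observation and a generic wrong prior has error at least $N^{-Cm^2}(2m)^{-Cm^3}$. No margins or slope bounds are assumed. The least size at which such a prior reaches error $\varepsilon$ is therefore $(1/\varepsilon)^{\Theta(1)}$ under bounded multiplicity and $(\log(1/\varepsilon))^{\Theta(1)}$ without it.

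## 1 Introduction

Exact identifiability does not need injectivity. Let $X=f(Z)$, where $f$ is PWA and $Z$ follows a GMM $p$. Kivva et al. [7] identify $(f,p)$ up to an affine map when the decoder is continuous and injective. Wu [11] replaces these two assumptions by conditions on boundaries and symmetries, and allows every observation to have several latent codes. The competing model needs only atom distinctness, (AD).

Approximate identifiability depends on the size of the competitor. A large enough decoder can imitate the truth under any prior. Accordingly, the stability result of [11, §4.5] fixes a complexity budget and imposes margins on both models. Its modulus comes from compactness and has no rate. We ask *how many branches a wrong model needs in order to reach error $\varepsilon$*.

Folding changes the answer exponentially. A PWA map with $N$ pieces approximates a smooth nonlinear map only at a polynomial rate, which suggests that wrong models need $\mathrm{poly}(1/\varepsilon)$ branches. We prove this under bounded multiplicity. A non-injective decoder, however, adds densities, and many overlapping pieces can behave like a Fourier series. The observable law then converges much faster than the map.

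**Table 1.** Least decoder size at which a wrong prior reaches error $\varepsilon$. "Wrong" means condition (EX) of §4.2.

| Estimator class | Least size | Ref. |
|---|---|---|
| unrestricted, $d\ge2$ | $(\log(1/\varepsilon))^{\Theta(1)}$ | Cor. 3 |
| fixed multiplicity bound, at least that of $f$ | $(1/\varepsilon)^{\Theta(1)}$ | Cor. 3 |
| bounded slopes and inverse slopes | $(1/\varepsilon)^{\Omega(1)}$ | Prop. 4 |
| unrestricted, $d=1$, for some priors | $\Omega(1/\varepsilon)$ | Prop. 4 |

**Contributions.**

1. *Small spurious models at every truth.* Every measurable solution of the distributional equation is approximated by a PWA model of polylogarithmic size. *Takeaway:* no assumption on the truth can make the exact theorems polynomially stable over their whole estimator class.
2. *A separation bound without margins*, for both the latent law and the map. *Takeaway:* polylogarithmic size is necessary, and bounded multiplicity restores polynomial separation.
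3. *Two further obstructions.* *Takeaway:* the construction also needs unbounded distortion and a second dimension.

## 2 Related Work

**PWA–GMM identifiability.** Hyvärinen and Pajunen [6] construct spurious solutions for unrestricted nonlinear decoders. The theorems of [7, 11] exclude them within PWA classes. We know of no earlier bound on how the resulting separation depends on the size and multiplicity of the competitor.

**Approximation by generators.** Bailey and Telgarsky [1] pass between uniform and Gaussian laws with networks of polylogarithmic size. Zech and Marzouk [13] achieve such sizes in total variation for analytic densities on a cube. These results count nodes or weights of deep networks, which can have exponentially many affine pieces. We count the pieces themselves, and Theorem 2 shows that injective maps cannot match our count. Dinh et al. [5] fold densities towards the uniform law, and Perekrestenko et al. [10] generate histograms with sawtooth maps. We also fold, but keep one Fourier mode and build the target from it.

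**Independence of Gaussians.** Distinct Gaussian densities are linearly independent [12]. The quantitative version of Moitra and Valiant [8] assumes separated components, which an arbitrary estimator does not provide. Our Lemma 7 is in the spirit of the Turán–Nazarov inequality [9]. It uses the classical Frobenius factorisation by Wronskians, which [2, 3] apply to zeros of Gaussian sums.

## 3 Setup and preparations

A *GMM* $q$ is a finite mixture of distinct nondegenerate Gaussians with positive weights. We identify laws with their densities and write $\|\cdot\|_1$ for the $L^1$ norm. The mixing measure of $q$, a probability measure on the set of Gaussians, is denoted $[q]$.

**Definition 3.1 (Size and multiplicity).** A *PWA map* $g:\mathbb R^d\to\mathbb R^d$ has an invertible affine rule $g_j$ on each of finitely many convex polyhedral *cells*, which partition $\mathbb R^d$ up to null sets. Cells with the same rule form a *branch*. The *size* of $g$ is the total number of inequalities describing its cells, taken to be at least 2. Its *multiplicity* is the essential supremum of $|g^{-1}(x)|$.

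The size bounds both the branch count and the multiplicity.

Fix a truth $(f,p)$. Following [11], the components of $f_{i\sharp}p$ are the *atoms* of branch $i$. A branch is *active* at $x$ if its image contains $x$. A *chamber* $\mathcal C$ is a maximal connected open set on which the active set is constant. The observable density on $\mathcal C$ is the Gaussian sum with mixing measure
$$M_{\mathcal C}=\sum_{i\text{ active on }\mathcal C}[f_{i\sharp}p].$$

We use three conditions from [11]. Throughout, $\alpha$ denotes an affine bijection.

- **(AD)** Different branch–component pairs give different atoms.
- **(MST)** If $\alpha_\sharp p=p$, then $\alpha=\mathrm{Id}$.
- **(TOD)** For every $\alpha$, at most one branch has an atom among the components of $\alpha_\sharp p$.

**Convention.** Positive constants $c,C$ may change between lines. They depend on the fixed data $d,f,p,q,G,\eta$ of each statement, and never on $\varepsilon$ or $g$.

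## 4 Theoretical results

Complete proofs are in Appendix A.

**Proof strategy.** For the construction, we send most of the latent mass roughly where the spurious solution sends it, and use the rest to correct the observable law. For the converse, we find a small ball crossed by no boundary and detect an unmatched atom inside it.

### 4.1 Spurious models of polylogarithmic size

**Theorem 1 (Polylogarithmic spurious models).** *Let $d\ge2$, let $(f,p)$ be any PWA–GMM pair, and let $q$ be any GMM. Let $G$ be a measurable map with $G_\sharp q=f_\sharp p$, and let $\eta\in(0,1)$. For all sufficiently small $\varepsilon$ there is a continuous PWA map $g$ of size at most $C\log^{5d+3}(1/\varepsilon)$ such that $(g,q)$ satisfies (AD),*
$$\|g_\sharp q-f_\sharp p\|_1\le\varepsilon,\qquad\text{and}\qquad q\{|g-G|>\eta\}\le\eta .$$

*Proof sketch.* Reserve a periodic family of thin latent strips and fold it onto a cube. Up to exponentially small error, the folded density depends on the first coordinate only. Slicing along the second coordinate then realises arbitrary convex combinations. Combining shifts isolates a cosine, and shears and repetitions produce all other frequencies. A transfer-operator identity passes from periodic to non-periodic analytic densities. The reserve can therefore supply the density that the rough transport leaves missing. ∎

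**Remark 4.1 (Scope).** A map $G$ exists for every $q$: compose $f$ with any transport from $q$ to $p$. The truth may satisfy all the conditions of [11], with any margins. Taking $f=\mathrm{Id}$ and $q=p$ approximates every $p$-preserving map, although exact PWA self-maps satisfying (AD) must be affine [11, Thm. 4].

**Remark 4.2 (Statistical meaning).** For all large $N$, each prior $q$ has a decoder of size at most $N$ that no test can reliably distinguish from the truth with fewer than $\exp(cN^{1/(5d+3)})$ samples. Adding the same noise to both models only reduces their distance. In particular, over all estimators satisfying (AD), the distance between latent laws modulo affine maps admits no bound of the form $\exp(N^{o(1)})\,\varepsilon^\gamma$ with $\gamma>0$.

### 4.2 Separation without margins

**Condition (EX) (Exclusion).** Some chamber has $M_{\mathcal C}\ne0$ and admits no $\alpha$ with $[\alpha_\sharp q]\le M_{\mathcal C}$.

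**Remark 4.3 (Genericity of (EX)).** If some chamber has exactly one active branch, (EX) holds for every $q$ that is not an affine image of $p$. For an arbitrary truth, it holds for almost every $q$ with at least two components. Indeed, the ratio of two covariance determinants is affinely invariant, and failure of (EX) confines it to a finite set.

**Theorem 2 (Separation).** *Let $d\ge1$ and $\eta\in(0,1)$. There is a constant $C$ such that the following holds for every PWA map $g$ of size at most $N$ and multiplicity at most $m$, with*
$$\Delta=N^{-Cm^2}(2m)^{-Cm^3}.$$

*(a) (Law.) Under (EX), $\|g_\sharp q-f_\sharp p\|_1\ge\Delta$.*

*(b) (Map.) Assume (MST), and that $f$ is injective or (TOD) holds. If $\|g_\sharp p-f_\sharp p\|_1<\Delta$, then $p\{|g-f|>\eta\}\le\eta$.*

*Proof sketch.* On a ball of radius $c/N$, the difference of the densities is a signed sum of $O(m)$ Gaussians. Restrict it to a line. A differential operator removes all atoms outside one cluster while losing a controlled amount of that cluster. Small error therefore forces some rule of $g$ to place all components of the prior near true atoms. ∎

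**Corollary 3 (The exponential gap).** *Let $d\ge2$, assume (EX), and put $L=\log(1/\varepsilon)$. Let $N_m(\varepsilon)$ be the least size of a map $g$ of multiplicity at most $m$ with $\|g_\sharp q-f_\sharp p\|_1\le\varepsilon$. For small $\varepsilon$,*
$$c\,(L/\log L)^{1/3}\le N_\infty(\varepsilon)\le CL^{5d+3}.$$
*For each fixed $m$ at least the multiplicity of $f$, and small $\varepsilon$,*
$$\varepsilon^{-c/m^2}\le N_m(\varepsilon)\le\varepsilon^{-C}.$$

### 4.3 Distortion and dimension

**Proposition 4 (Two further obstructions).** *Let $g$ have size at most $N$ and any multiplicity.*

*(a) Assume (EX). If all rules of $g$ have singular values in $[1/M,M]$, then $\|g_\sharp q-f_\sharp p\|_1\ge N^{-C_M}$.*

*(b) Let $d=1$, $q=\mathcal N(0,1)$ and $p=\frac13\mathcal N(0,1)+\frac23\mathcal N(a,1)$, with $a$ fixed and large. Then $\|g_\sharp q-p\|_1\ge c/N$.*

## 5 Conclusion and prospects

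Injectivity can be dropped from exact identification, but its removal changes how accurately a model must fit before identification says anything. Without restrictions on the estimator, any prior fits $n$ samples indistinguishably from the truth with $\mathrm{polylog}(n)$ branches. Bounded multiplicity prevents this while still allowing every observation to have several codes.

**Limitations.** The exponents $1/3$ and $5d+3$ do not match, and the constants depend on the dimension. The constructed decoders have no uniform slope bound or (AD) margin, so they are consistent with the fixed-budget stability result of [11]. Theorem 2 is uniform over decoders for a fixed prior $q$. We do not claim that training finds the spurious models.

## A Proofs of main results

### A.1 Synthesis on a cube

Let $L$ be a large integer, let $I=[0,1]^d$, and let $\{t\}$ denote the fractional part. Write $\mu\approx\nu$ if $\|\mu-\nu\|_1=O(e^{-L})$.

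Let $Z'\sim q$. Choose an integer $b\ge1$ such that the characteristic function of $Z_1'$ is nonzero at $2\pi/b$. The density $\psi$ of $\{Z_1'/b\}$ has Fourier coefficients satisfying
$$|\hat\psi_k|\le e^{-ck^2},\qquad c_0:=|\hat\psi_1|>0.$$
Our *source* is the law $\sigma=\psi(x_1)\,dx$ on $I$. A law $\mu$ has *cost* $n$ if $S_\sharp\sigma\approx\mu$ for a PWA map $S$ on $I$ with $O(n)$ cells. Costs obey two rules.

- *Mixing.* The cost of $\sum\lambda_i\mu_i$, a convex combination, is at most the sum of the costs. Cut $I$ along $x_2$ into slices of widths $\lambda_i$, stretch each onto $I$, and apply the map for $\mu_i$. This works because $\sigma$ does not depend on $x_2$. The errors are averaged.
- *Pushing.* Applying a PWA map with $n$ cells multiplies the cost by at most $n$ and does not increase the error.

We nest these rules only to bounded depth. Hence the implied constants are uniform, and each cell is described by $O(1)$ inequalities.

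For a trigonometric polynomial $u$, put $\|u\|_A=\sum_k|\hat u_k|$. This norm is submultiplicative.

**Lemma 5 (Periodic densities).** *Let $u$ be a real trigonometric polynomial with mean zero, frequencies $|k|_1\le n$, and $\|u\|_A\le c_0$. Then the density $1+u$ on $I$ has cost $Ln^{d+1}$.*

*Proof.* Mix the shifts $x_1\mapsto\{x_1+j/L\}$, $0\le j<L$, with weights $(1+\cos(2\pi j/L+\vartheta))/L$. This multiplies $\hat\psi_k$ by $1$ if $k\equiv0\pmod L$, by $e^{\pm i\vartheta}/2$ if $k\equiv\pm1\pmod L$, and by $0$ otherwise. The modes $|k|\ge L-1$ contribute $O(e^{-L})$. So $1+c_0\cos(2\pi x_1+\phi)$ has cost $L$ for every phase $\phi$. Mixing opposite phases gives the uniform density.

Let $k\in\mathbb Z^d$ with $k_1\ge1$. Mixing the images under $x_1\mapsto(x_1+j)/k_1$, $0\le j<k_1$, with equal weights gives $1+c_0\cos(2\pi k_1x_1+\phi)$. Now apply the shear
$$x_1\mapsto\Big\{x_1-\sum_{i\ge2}k_ix_i/k_1\Big\},$$
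which preserves volume and has $O(|k|_1/k_1)$ cells. The result is $1+c_0\cos(2\pi k\cdot x+\phi)$, at cost $L|k|_1$. Permuting coordinates and changing the signs of $k$ and $\phi$ covers all $k\ne0$.

Finally, $u$ is a sum of $O(n^d)$ terms $a_k\cos(2\pi k\cdot x+\phi_k)$ with $a_k\ge0$ and $\sum a_k=\|u\|_A$. Mix with weights $a_k/c_0$, and give the remaining weight to the uniform density. ∎

Call a probability density $1+v$ on $I$ *flat* if $v$ extends holomorphically to the polydisc $\{|y_i|<5\}$ with $|v|\le c_1$. Here $c_1$ is a small constant depending on $d$ and $c_0$.

**Lemma 6 (Flat densities).** *Every flat density has cost $L^{2d+3}$.*

*Proof.* **Step 1: A transfer equation.** Let
$$\mathcal Tv(y)=2^{-d}\sum_{e\in\{0,1\}^d}v\big((y+e)/2\big).$$
The maps $y\mapsto(y+e)/2$ send the polydisc of radius 4 into itself. So $|\nabla\mathcal T^jv|\le Cc_12^{-j}$ there. Also $\int_I\mathcal T^jv=0$, and hence $|\mathcal T^jv|\le Cc_12^{-j}$ on that polydisc. The function $U=2\cdot8^d\sum_{j\ge0}\mathcal T^jv$ therefore satisfies
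$$U-\mathcal TU=2\cdot8^d\,v.\tag{1}$$
Its Taylor coefficients obey $|U_\kappa|\le Cc_14^{-|\kappa|}$. Choose $c_1$ so that $\sum_\kappa|U_\kappa|2^{|\kappa|}\le c_0$.

**Step 2: A periodic extension.** Write $\arcsin w=\sum a_jw^j$, where $a_j\ge0$ and $\sum a_j=\pi/2$. Put $n=3L$ and
$$s(t)=\frac4\pi\sum_{j\le n}a_j\sin^j(2\pi t).$$
Then $\|s\|_A\le2$. On $[0,1/8]$ we have $0\le s(t)\le8t$ and $8t-s(t)\le2\cdot2^{-n/2}\le2e^{-L}$.

Let $u(x)$ be $\sum_{|\kappa|\le n}U_\kappa\prod_is(x_i)^{\kappa_i}$ minus its mean. Then $\|u\|_A\le c_0$, and its frequencies satisfy $|k|_1\le n^2$. By Lemma 5, both $1+u$ and $1-u$ have cost $L^{2d+3}$. Moreover, uniformly on $I$,
$$\widetilde U(y):=u(y/8)=U(y)-\text{const}+O(e^{-L}).$$

**Step 3: Cancelling the extension.** Let $F(x)=\{8x\}$, coordinatewise. Let $F'(x)=\{16x\}$ on $[0,1/8]^d$ and $F'=F$ elsewhere. Both maps preserve the uniform law. In the following mixture, the contributions of $u$ from outside $[0,1/8]^d$ cancel:
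$$\tfrac12F_\sharp(1+u)+\tfrac12F'_\sharp(1-u)=1+\tfrac12\,8^{-d}(\widetilde U-\mathcal T\widetilde U).$$
Since $\mathcal T$ fixes constants, (1) shows that this equals $1+v+O(e^{-L})$. ∎

### A.2 Theorem 1 (Polylogarithmic spurious models)

Put $\beta=\eta/4$. We construct a PWA map $S$ with $S_\sharp q\approx p$, and then adjust $f\circ S$. All $o(1)$ terms refer to $L\to\infty$.

**Step 1: A rough transport.** Choose a finite family $\mathcal D$ of closed cubes from a grid $k^{-1}\mathbb Z^d$, each interior to a cell of $f$, such that
$$p\Big(\bigcup\mathcal D\Big)\ge1-\beta/2,\qquad \operatorname{diam}f(D)\le\eta/2,\qquad \min_Dp>(1-\beta/2)\max_Dp .$$
This choice does not depend on $L$. Put $\pi_D=p(D)/p(\bigcup\mathcal D)$.

Draw $Z'\sim q$, and draw $Z$ from the true posterior given $f(Z)=G(Z')$. Then $Z\sim p$. Select the cube of $\mathcal D$ containing $Z$, or an independent cube with law $\pi$ if there is none. The selected cube $D$ has law $\pi$, and $G(Z')\in f(D)$ with probability at least $1-\beta/2$.

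The events $\{G\in f(D)\}$ generate a finite partition of latent space. Split each part in the conditional proportions of the selected cube, which is possible because $q$ has a density. This gives a measurable $a:\mathbb R^d\to\mathcal D$ with
$$q\{a=D\}=\pi_D,\qquad q\{z:G(z)\in f(a(z))\}\ge1-\beta/2.$$
Call the cubes of the grid $L^{-1}\mathbb Z^d$ *fine*. By Lebesgue's density theorem there are maps $a_L$, constant on fine cubes, with $q\{a_L\ne a\}=o(1)$.

**Step 2: The main part.** Let $\Omega=[-R,R]^d$, where $R\asymp\sqrt L$ is a multiple of $b$ and both $p$ and $q$ have mass at most $e^{-L}$ outside $\Omega$. It contains $O(L^{3d/2})$ fine cubes. Outside $\Omega$ let $S$ be the identity, which takes $2d$ cells.

The *reserve* is the set of $z\in\Omega$ with $\{Lz_2\}<\beta$. The rest of each fine cube $F\subset\Omega$ is a box. Let $S$ map that box onto $a_L(F)$ by a coordinatewise affine bijection.

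For real $z\in\Omega$ and complex $\zeta=O(1/L)$,
$$q(z+\zeta)=(1+o(1))\,q(z),\qquad p(z+\zeta)=(1+o(1))\,p(z),\tag{2}$$
uniformly. Indeed, each Gaussian exponent changes by $O(R/L)$, and the weights are positive.

The density $\rho_D$ that these boxes place on $D$ is the restriction of an entire function. By (2), the box in $F$ contributes $(1+o(1))(1-\beta)q(F)/\operatorname{vol}D$, uniformly on bounded subsets of $\mathbb C^d$. So $\rho_D$ converges uniformly on such sets to the constant
$$\frac{(1-\beta)\pi_D}{\operatorname{vol}D}\le\frac{1-\beta}{1-\beta/2}\max_Dp\le(1-\beta/2)\max_Dp<\min_Dp.\tag{3}$$

**Step 3: The residual.** By (3), for large $L$ the function
$$r=p\,\mathbf 1_\Omega-\sum_D\rho_D\mathbf 1_D$$
is positive on $\Omega$. Cut $\Omega$ into $O(L^{3d/2})$ cubes of side $1/(kL)$. On each, $r$ becomes flat after rescaling the cube to $I$ and normalising. Outside $\bigcup\mathcal D$ this follows from (2). Inside $D$ it holds because $p-\rho_D$ converges, uniformly on a complex neighbourhood of $D$, to a continuous function that is positive on $D$.

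By Lemma 6 and mixing, $r/\|r\|_1$ has cost $L^{3d/2+2d+3}$.

**Step 4: Folding the reserve.** The map
$$\Pi(z)=(\{z_1/b\},\{Lz_2\},\dots,\{Lz_d\})$$
is affine on each fine cube. The Fourier coefficient of $\Pi_\sharp q$ at $j\in\mathbb Z^d$ has modulus at most
$$\exp\big(-c\,(j_1^2+L^2j_2^2+\dots+L^2j_d^2)\big).$$
Those with $j_2=\dots=j_d=0$ are the coefficients of $\sigma$. Hence $\Pi_\sharp q\approx\sigma$.

Applying $\Pi$ and dividing the second coordinate by $\beta$ thus sends the restriction of $q$ to the reserve to a measure $\approx\beta\sigma$. In particular, the reserve and $r$ both have mass $\beta+O(e^{-L})$. On the reserve, let $S$ be this fold followed by the map from Step 3.

Now $S_\sharp q\approx p$, and $S$ has size $O(L^{3d/2}\cdot L^{3d/2+2d+3})=O(L^{5d+3})$. The map $g_0=f\circ S$ has size of the same order and satisfies $g_{0\sharp}q\approx f_\sharp p$. By Steps 1 and 2, for large $L$,
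$$q\{|g_0-G|>\eta/2\}\le\beta+\beta/2+o(1)<\eta/2.$$

**Step 5: Continuity.** We replace jumps by steep ramps, as in [1]. On a cell $\{\ell_i\ge0\text{ for all }i\}$, clip each coordinate of $g_0$ to the interval with endpoints $\pm t\min_i\ell_i(z)$. The resulting map $\tilde g$ vanishes on all boundaries of the old cells, so it is continuous. Each cell splits into $O(1)$ cells. For large $t$, we have $q\{\tilde g\ne g_0\}\le e^{-L}$.

**Step 6: Invertible rules and (AD).** Let $A_jz+b_j$ be the distinct rules of $\tilde g$, some of which may be singular. Put $g(z)=\tilde g(z)+Bz$. For almost every matrix $B$, all $A_j+B$ are invertible. If $q$ has component parameters $(\mu_l,\Sigma_l)$, the atoms have parameters
$$\big((A_j+B)\mu_l+b_j,\ (A_j+B)\Sigma_l(A_j+B)^\top\big).$$
Suppose the atoms $(j,l)$ and $(j',l')$ agree for all $B$. The top-degree terms in $B$ give $\mu_l=\mu_{l'}$ and $\Sigma_l=\Sigma_{l'}$, so $l=l'$. Setting $B=-A_j$ gives $A_j=A_{j'}$ and then $b_j=b_{j'}$, so $j=j'$. Each collision is therefore a proper algebraic condition on $B$, and (AD) holds for almost every $B$.

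Since $g_0$ has invertible rules, $(g_0+B)_\sharp q\to g_{0\sharp}q$ in $L^1$ as $B\to0$. Also $g=g_0+B$ outside a set of mass $e^{-L}$. A sufficiently small generic $B$ therefore gives $g_\sharp q\approx f_\sharp p$ and $q\{|g-G|>\eta\}\le\eta$. Take $L=\lceil\log(1/\varepsilon)+C\rceil$. ∎

### A.3 Detecting an atom on a small ball

For $Q(t)=at+bt^2$, write $\|Q\|=|a|+|b|$.

**Lemma 7 (A Turán-type inequality).** *Let $n\ge2$ and $0<h\le1$. Let $H$ be holomorphic on $|t|<4$ and real on the real axis, with $|H-1|\le1/4$. Let $Q_j(t)=a_jt+b_jt^2$ be real, with $\|Q_j\|\ge\Lambda:=(3n)^9$. Then for all real $c_j$,*
$$\int_0^h\Big|H-\sum_{j=1}^nc_je^{Q_j}\Big|\ge(h/n)^{Cn^2},$$
*where $C$ is absolute.*

*Proof.* Merge equal terms and pad with zero terms, so that the $Q_j$ are distinct. The functions $e^{Q_j}$ then have distinct growth rates at $+\infty$ and are linearly independent.

**Step 1: An annihilating operator.** The Wronskian of $e^{Q_1},\dots,e^{Q_k}$ is $w_ke^{Q_1+\dots+Q_k}$, where $w_k$ is a nonzero polynomial of degree at most $k(k-1)/2$. Put $w_0=1$ and
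$$T_ky=\frac{(-1)^k\,W(e^{Q_1},\dots,e^{Q_k},y)}{W(e^{Q_1},\dots,e^{Q_k})\,Q_1'\cdots Q_k'}.$$
Let $s_k$ be the logarithmic derivative of $w_k/(w_{k-1}Q_1'\cdots Q_{k-1}')$. Then
$$T_k=A_kT_{k-1},\qquad A_ky=y+(s_ky-y')/Q_k'.$$
Indeed, both sides have order $k$, have the same leading coefficient, and annihilate $e^{Q_1},\dots,e^{Q_k}$. The formal adjoint is $A_k^*y=y+s_ky/Q_k'+(y/Q_k')'$.

Let $\mathcal Z$ be the set of zeros of all $w_k$ and $Q_k'$, so $|\mathcal Z|\le n^3$. If $|t|\le4$ and $t$ is at distance at least $\gamma\in(0,1]$ from $\mathcal Z$, then
$$|s_k(t)|\le n^2/\gamma,\qquad |Q_k'(t)|\ge\gamma\Lambda/9.$$
For the second bound, use $|Q_k'|\ge|a_k|/2$ if $|a_k|\ge16|b_k|$, and $|Q_k'|\ge2|b_k|\gamma$ otherwise.

Suppose the open $2\gamma$-neighbourhood of a compact set lies in $|t|<4$ and avoids $\mathcal Z$. Start from its $\gamma$-neighbourhood and shrink by $\gamma/n$ at each step. By Cauchy's estimate, $A_k-\mathrm{Id}$ and $A_k^*-\mathrm{Id}$ act on holomorphic functions, between successive supremum norms, with norm at most
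$$18n^2/(\gamma^2\Lambda).\tag{4}$$

**Step 2: A lower bound for $\Phi=T_nH$.** Take $\gamma=1/(8n^3)$. Some circle $|t|=\varrho\in[2,3]$ is at distance at least $2\gamma$ from $\mathcal Z$. For this $\gamma$, (4) is at most $1/(10n)$. So on the circle
$$|\Phi-1|\le\tfrac14+\tfrac54(e^{1/10}-1)<\tfrac12.$$
The function $w_nQ_1'\cdots Q_n'\Phi$ is holomorphic, so $\Phi$ has at most $n^2$ poles, counted with multiplicity. By the argument principle it has equally many zeros $z_i$ and poles inside the circle.

Remove these zeros and poles with Blaschke factors for the disc $|t|<\varrho$. The remaining function is holomorphic and zero-free, with modulus at least $1/2$ on the circle and hence inside. A Blaschke factor with zero $z$ has modulus between $|t-z|/6$ and $1$. Thus
$$|\Phi(t)|\ge\tfrac12\prod_i\frac{|t-z_i|}{6}\qquad(|t|<\varrho).\tag{5}$$

**Step 3: Integration by parts.** Now take $\gamma=h/(15n^3)$. Some $t_0\in[\gamma,h-\gamma]$ is at distance at least $3\gamma$ from $\mathcal Z$ and all $z_i$, because these points exclude length at most $12\gamma n^3$. On $J=[t_0-\gamma,t_0+\gamma]$, the function $\Phi$ is real and of one sign, and (5) gives $|\Phi|\ge\frac12(\gamma/3)^{n^2}$.

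Let $E=H-\sum c_je^{Q_j}$, so that $T_nE=\Phi$. The polynomial $\chi(t)=(1-(t-t_0)^2/\gamma^2)^n$ vanishes to order $n$ at the ends of $J$, and $|\chi|\le5^n$ on the $\gamma$-neighbourhood of $J$. By (4), each $A_k^*$ has norm at most $\gamma^{-2}$. Therefore
$$\tfrac12(\gamma/3)^{n^2}\gamma\,(3/4)^n\le\Big|\int_J\chi\Phi\Big|=\Big|\int_JE\,A_1^*\cdots A_n^*\chi\Big|\le5^n\gamma^{-2n}\int_J|E|.$$
Since $\gamma\ge(h/n)^7$, the lemma follows. ∎

From now on, identify a Gaussian density $\varphi_\theta\propto e^{\theta}$ with its exponent $\theta$, a quadratic polynomial without constant term. Distances between Gaussians are Euclidean distances between these coefficient vectors.

**Lemma 8 (An unmatched atom is visible).** *Fix a compact set $\mathcal K$ of Gaussians, a bounded set $B_0\subset\mathbb R^d$, and $\delta\in(0,1)$. Let $\nu$ be a signed measure with masses $\nu_i$ at no more than $n$ Gaussians $\theta_i$, where $n\ge2$ and $\sum|\nu_i|\le n$. Suppose some $\theta\in\mathcal K$ satisfies*
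$$|\nu(V)|\ge\delta\quad\text{whenever }\theta\in V\subset B(\theta,\delta).$$
*Then for every ball $B\subset B_0$ of radius $h\le1$,*
$$\int_B\Big|\sum_i\nu_i\varphi_{\theta_i}\Big|\ge h^{Cn^2}n^{-Cn^3},$$
*where $C$ depends only on $\mathcal K,B_0,\delta$.*

*Proof.* **Step 1: Choose a line.** Put $E=\sum\nu_i\varphi_{\theta_i}$. Draw $x$ uniformly from the concentric ball of radius $h/2$, and draw $v$ independently and uniformly from the unit ball. Let
$$Q_i(t)=(\theta_i-\theta)(x+tv)-(\theta_i-\theta)(x).$$
As a polynomial in $v$, $Q_i(1)$ has coefficient norm at least $c|\theta_i-\theta|$. A polynomial $P$ of degree at most two and unit coefficient norm satisfies $\Pr(|P(v)|\le\tau)\le C_d\sqrt\tau$ [4]. A union bound and Markov's inequality therefore give $x,v$ with
$$\|Q_i\|\ge cn^{-2}|\theta_i-\theta|\ \text{ for all }i,\qquad \int_0^{h/2}|E(x+tv)|\,dt\le Ch^{1-d}\int_B|E|.\tag{6}$$

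**Step 2: Choose a scale.** Let $\Gamma=n^{C_1}$, with $C_1$ large. As $\lambda$ runs through $1,\Gamma^3,\dots,\Gamma^{3n}$, each $\|Q_i(\lambda\,\cdot)\|$ lies in $[1/\Gamma,\Gamma]$ at most once. Fix a $\lambda$ for which none does, and put
$$V=\{\theta_i:\|Q_i(\lambda\,\cdot)\|<1/\Gamma\}.$$
The hypothesis implies that $\theta$ is one of the $\theta_i$, so $\theta\in V$. By (6), $V$ lies within $Cn^2/\Gamma<\delta$ of $\theta$. Hence $|\nu(V)|\ge\delta$.

**Step 3: Apply Lemma 7.** We have
$$\frac{E(x+\lambda tv)}{\nu(V)\,\varphi_\theta(x+\lambda tv)}=\sum_i\frac{\nu_i\,\varphi_{\theta_i}(x)}{\nu(V)\,\varphi_\theta(x)}\,e^{Q_i(\lambda t)}.$$
The terms in $V$ sum to a function $H=1+O(n^3/(\delta\Gamma))$ on $|t|<4$. All other exponents have norm greater than $\Gamma$. For large $C_1$, Lemma 7 applies on $[0,h/(2\lambda)]$. Since $\varphi_\theta\ge c$ on $B_0$,
$$\int_0^{h/2}|E(x+tv)|\,dt\ge c\,\big(h/(2n\lambda)\big)^{Cn^2}.$$
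Now use $\lambda\le n^{3C_1n}$ and (6). ∎

### A.4 Theorem 2 (Separation)

The images of the cells of $g$ are bounded by at most $N$ hyperplanes, which we call *image walls*.

**Step 1: Local matching.** Fix a chamber $\mathcal C$, an atom $\theta$ of $M_{\mathcal C}$, a bounded set $B_0$, and $\tau>0$. Let $B\subset\mathcal C\cap B_0$ be a ball of radius $h\le1$ meeting no image wall. Suppose that
$$\|g_\sharp q-f_\sharp p\|_1<h^{Cm^2}(2m)^{-Cm^3},\tag{7}$$
with $C$ large. We claim that some rule of $g$ active on $B$ has coefficients within $\tau$ of an $\alpha$ satisfying
$$[\alpha_\sharp q]\le M_{\mathcal C},\qquad\theta\in\operatorname{supp}[\alpha_\sharp q].\tag{8}$$

The affine bijections sending some component of $q$ into a fixed compact neighbourhood of $\theta$ form a compact set. All their images of components lie in a compact set $\mathcal K$ containing $\theta$. For small $\delta$, any affine bijection $\alpha'$ with the following two properties is within $\tau$ of a solution of (8):

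1. Some component of $\alpha'_\sharp q$ lies in $B(\theta,\delta)$.
2. Each component $\theta'$ of $\alpha'_\sharp q$, of weight $w'$, satisfies $M_{\mathcal C}(B(\theta',\delta))>w'-\delta$.

Indeed, every limit of such maps as $\delta\to0$ satisfies (8). Fix such a $\delta<\min\{1,M_{\mathcal C}(\{\theta\})\}$.

On $B$, the difference of the two densities has mixing measure
$$\nu=\sum_{j\text{ active on }B}[g_{j\sharp}q]-M_{\mathcal C}.$$
Its support size and total variation are $O(m)$. If no active rule has property 1, then $\nu(V)\le-\delta$ whenever $\theta\in V\subset B(\theta,\delta)$. If an active rule has property 1 and fails property 2 at $\theta'$, then $\theta'\in\mathcal K$ and $\nu(V)\ge\delta$ whenever $\theta'\in V\subset B(\theta',\delta)$. In either case Lemma 8 contradicts (7). This proves the claim.

**Step 2: Part (a).** Fix a ball in the chamber given by (EX). The $h$-neighbourhoods of the image walls cover volume $O(Nh)$ of it. It therefore contains a ball of radius $h=c/N\ge N^{-C}$ meeting no image wall. Since (8) has no solution, (7) fails.

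**Step 3: Part (b).** Let $q=p$, and let $\theta$ be an atom of an active branch $i$. If $f$ is injective or (TOD) holds, then (8) implies $[\alpha_\sharp p]\le[f_{i\sharp}p]$. Both are probability measures, so they are equal, and (MST) gives $\alpha=f_i$.

Choose compact sets $Y_i$ interior to the branch domains of $f$, of total mass at least $1-\eta/3$, whose images lie in the union of the chambers. Discard the points whose images lie within $h=c/N$ of an image wall. For small $c$ this loses mass at most $\eta/3$, and for each remaining $z\in Y_i$ the ball $B(f(z),h)$ lies in a chamber. If the constant in $\Delta$ is large, Step 1 gives a rule $g_j$ active at $f(z)$ and within $\tau$ of $f_i$.

Take the first such $j$ and put $\iota(z)=g_j^{-1}(f(z))$. Then $g(\iota(z))=f(z)$. The map $\iota$ is piecewise affine, moves points by $O(\tau)$, and has Jacobian $1+O(\tau)$.

For small $\tau$, $\iota(z)$ stays in branch $i$. So $\iota(z)$ determines $i$ and $f_i(z)$, and $\iota$ is injective. Its image has mass at least $(1-O(\tau))(1-2\eta/3)$, and on that image
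$$|g(\iota(z))-f(\iota(z))|=|f_i(z)-f_i(\iota(z))|=O(\tau).$$
Choosing $\tau$ small in terms of $\eta$ and the truth completes the proof. ∎

### A.5 Corollary 3 (The exponential gap)

Both lower bounds follow from Theorem 2(a), using $m\le N$ in the unrestricted case. The unrestricted upper bound is Theorem 1.

For the remaining bound, approximate $q$ and $p$ within $\varepsilon/2$ by histogram laws on a common box divided into $\varepsilon^{-O(1)}$ cubes. Let their cube masses be $q_i$ and $p_j$. Slice each source cube in the proportions $(p_j)$ and each target cube in the proportions $(q_i)$. Map slice $j$ of source cube $i$ affinely onto slice $i$ of target cube $j$, and use the identity outside the box. This map $S$ is bijective up to null sets and carries one histogram to the other. So $f\circ S$ has the multiplicity of $f$, size $\varepsilon^{-O(1)}$, and error at most $\varepsilon$. ∎

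### A.6 Proposition 4 (Two further obstructions)

**Part (a).** Suppose instead that for $t=1,2,\dots$ there are admissible maps $g^t$ of size $N_t\ge2$ with error below $N_t^{-t}$. Choose $a>0$ such that $|q(z+\zeta)|=O(e^{-2a|z|^2})$ for real $z$, locally uniformly in $\zeta\in\mathbb C^d$. By the slope bound, the function
$$x\mapsto\sum_{z:\,g^t(z)=x}e^{-a|z|^2}$$
has integral $O(1)$. Fix a closed ball inside the excluding chamber $\mathcal C$. It contains a point $x_t$, at distance at least $c/N_t$ from the image walls, where this sum is $O(1)$.

Let $F_t$ be the sum of the entire functions $g^t_{j\sharp}q$ over the rules active at $x_t$. These sums are uniformly bounded on compact subsets of $\mathbb C^d$. On each such subset, the terms with $|(g_j^t)^{-1}(x_t)|>r$ contribute $O(e^{-ar^2})$. For fixed $r$, the other rules are bounded in number and lie in a compact set. A diagonal argument gives a subsequence along which $x_t$ converges and $F_t\to\sum_j\alpha_{j\sharp}q$ locally uniformly, where the sum is finite or countable.

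Let $F$ be the Gaussian sum with mixing measure $M_{\mathcal C}$, and put $r_t=N_t^{-\sqrt t}$. For large $t$, $F_t-F$ has $L^1$ norm at most $N_t^{-t}$ on $B(x_t,r_t)$. By Taylor's formula, its derivatives of order $k$ at $x_t$ are
$$O_k\big(r_t^{-k-d}N_t^{-t}+r_t\big)\longrightarrow0.$$
Hence $F=\sum_j\alpha_{j\sharp}q$ everywhere. Integration over $\mathbb R^d$ shows that the sum is finite and nonempty. Linear independence of Gaussians then gives $[\alpha_{j\sharp}q]\le M_{\mathcal C}$, contradicting (EX).

**Part (b).** Write $\rho=g_\sharp q=\sum_j\rho_j\mathbf 1_{J_j}$, where $J_j$ is the image of cell $j$ and $\rho_j=g_{j\sharp}q$. A change of variables gives
$$\sum_j\int_{J_j}|\rho_j^{(k)}|^{1/(k+1)}=\int|q^{(k)}|^{1/(k+1)}.\tag{9}$$
In particular $\int|\rho'|^{1/2}\le\int|q'|^{1/2}$, where $\rho'$ is the derivative away from the jumps. On the other hand,
$$\liminf_{a\to\infty}\int|p'|^{1/2}\ge\big(\sqrt{1/3}+\sqrt{2/3}\big)\int|q'|^{1/2}.$$
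Fix a large $a$ and a bounded interval $J$ with $\int_J|p'|^{1/2}>\int|q'|^{1/2}$. The function $(|p'|^{1/2}-|\rho'|^{1/2})_+$ is uniformly bounded, is at most $|p'-\rho'|^{1/2}$, and has integral at least $c$ over $J$. So there is $\gamma>0$, independent of $g$, such that
$$A=\{x\in J:|p'(x)-\rho'(x)|\ge\gamma\}$$
has length at least $\gamma$.

By (9) with $k=2$, for a large constant $K$ the set $\bigcup_j\{x\in J_j:|\rho_j''|>K\}$ has length at most $\gamma/4$. It is a union of at most $3N$ intervals, since $|q''|$ has three local maxima.

Divide $J$ into equal intervals of length $\ell\asymp1/N$, with a small implied constant. Discard those meeting this set or an endpoint of some $J_j$. The discarded length is at most $\gamma/4+O(N\ell)\le\gamma/2$, so at least $\gamma/(2\ell)$ remaining intervals meet $A$.

On each of them $|(p-\rho)''|\le CN$. Hence $(p-\rho)'$ has one sign and modulus at least $\gamma/2$, and the interval contributes at least $\gamma\ell^2/8$ to $\|p-\rho\|_1$. Summing gives $\|p-\rho\|_1\ge\gamma^2\ell/16\ge c/N$. ∎
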